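# The limits of look-ahead in on-line set-covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ausiello, Giannakos and Paschos showed that a greedy on-line algorithm for set-covering, which compares the sets containing each arriving element, has competitive ratio at most $\min\{\sqrt n,\sqrt{2\Delta}\}$. Here $n$ is the number of elements and $\Delta$ is the largest set size. We determine how far the second bound can be improved when each arrival reveals its neighborhood of radius $r$ in the incidence graph; their algorithm uses $r=2$. For every fixed $r\geqslant2$, the optimal ratio is $\Theta(\Delta^{1/(\lfloor r/2\rfloor+1)})$. The main result is the lower bound, which holds for randomized algorithms with unlimited time and memory, when $n$ and the element frequencies are unrestricted. In terms of $n$ alone, the behavior is different: the optimal ratio for radius 3 is $\Theta(n^{1/3})$, while radius 4 allows a randomized, computationally unrestricted algorithm with ratio $O(\log^2 n)$.

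# 1 Introduction

An instance of set-covering consists of a ground set $C$ of $n$ elements and a family $\mathcal S$ of $m$ named subsets whose union is $C$. A solution is a subfamily that still covers $C$. We write $k^*$ for the least size of a solution and $\Delta$ for an upper bound on the sizes of the sets. Off-line, the greedy algorithm uses at most $(1+\ln\Delta)k^*$ sets ([11]).

In the *on-line* problem the elements arrive one at a time, each must be covered upon arrival, and no set can be given back. Ausiello, Giannakos and Paschos [4] study the algorithm `LGREEDY`, which answers an uncovered arrival by taking, among the sets containing it, one with the most uncovered elements. They bound its competitive ratio by $\sqrt n$ and, in their Corollary 1, by $\sqrt{2\Delta}$. They also show that the order $\sqrt n$ cannot be improved deterministically in their model. The journal version [3] gives matching bounds when the contents of all the sets containing the arrival are revealed.

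The lower bound of [4] hides one large set that avoids the early arrivals. An algorithm that could look one step further would notice this set. We therefore ask how much of the gap between $\sqrt\Delta$ and $\ln\Delta$ can be closed by looking further. The answer is that every second step lowers the exponent, from $1/2$ to $1/3$, then to $1/4$, and so on, and that no algorithm does better. In particular, no fixed amount of look-ahead gives ratio $\Delta^{o(1)}$.

# 2 Preliminaries

The *incidence graph* of $(\mathcal S,C)$ joins each element to the sets containing it, and all distances refer to this graph. The instance is initially unknown, and all its elements arrive, in an order $\sigma_1,\dots,\sigma_n$. When $\sigma_i$ arrives, an algorithm of *radius* $r$ receives its *view*: the subgraph induced by the vertices within distance $r$ of $\sigma_i$, with their names. It may then take any sets, provided that $\sigma_i$ ends up covered. Its time and memory are unlimited.

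The instance and the order are fixed before any random choices are made. The competitive ratio is the supremum of the expected number of sets taken, divided by $k^*$. Two sets with different names may have equal contents, but this is only a convenience (see the end of Section 4).

Radius 1 reveals the names of the sets containing the arrival, as in Section 5.2 of [4]. Radius 2 also reveals their contents, which is enough to run `LGREEDY`. For general $r$, the model is the set-covering form of the online-LOCAL model of Akbari et al. [1].

Sections 3 and 4 prove the bounds in $\Delta$ below. Section 5 proves those in $n$ for $r\geqslant3$. Our algorithms are given the relevant parameter, $\Delta$ or $n$.

| Radius | Ratio in terms of $\Delta$ | Ratio in terms of $n$ |
|---|---|---|
| $2$ | $\Theta(\Delta^{1/2})$ | $\Theta(n^{1/2})$, deterministic ([3, 4]) |
| $3$ | $\Theta(\Delta^{1/2})$ | $\Theta(n^{1/3})$ |
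| $2h$ or $2h+1$, for fixed $h\geqslant2$ | $\Theta(\Delta^{1/(h+1)})$ | $O(\log^2n)$, randomized |

In the model of Alon et al. [2], the set system is known in advance, only some elements arrive, and ratio $O(\log m\log n)$ is achievable. Recent lower bounds for randomized on-line set-covering ([7, 13]) do not address look-ahead. At the other extreme, Ghaffari, Kuhn and Maus [9] obtain ratio $1+\varepsilon$ for dominating set by sequential ball growing, with radius logarithmic in the size of the graph.

The closest lower bounds come from distributed computing. Kuhn, Moscibroda and Wattenhofer [12] prove trade-offs between radius and ratio that resemble ours, and Fleming, Hopkins and Yoshida [8] derive locality bounds from sensitivity. These bounds do not cover algorithms that decide sequentially and remember everything. For example, the basic instances of [12] are vertex cover instances, on which an on-line algorithm of radius 1 has ratio 2.

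Finally, Chakrabarti and Wirth [6] prove that the best ratio for a fixed number $p$ of semi-streaming passes over the sets is $\Theta(n^{1/(p+1)})$. Our algorithm in Section 3 is a local adaptation of their progressive greedy algorithm. Their lower bound rests on a shortage of memory, so ours needs a different construction.

# 3 A greedy algorithm with look-ahead

Fix $h\geqslant1$ and set $\rho=\Delta^{1/(h+1)}$. When an element $\sigma$ arrives, algorithm `TGREEDY` does the following:

- for $i=h,h-1,\dots,1$ (*round $i$*): while some set within distance $2i-1$ of $\sigma$ has at least $\rho^i$ uncovered elements, take such a set;
- (*round 0*) if $\sigma$ is still uncovered, take any set containing it.

This algorithm has radius $2h$. Unlike `LGREEDY`, it may take sets that do not contain $\sigma$.

**Theorem 1.** *On instances whose sets have size at most $\Delta$, the competitive ratio of `TGREEDY` is at most $(h+1)\Delta^{1/(h+1)}$.*

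**Proof.** Consider an element about to be covered for the first time, in round $i$. Every set containing it has at most $\rho^{i+1}$ uncovered elements. For $i=h$ this follows from $\rho^{h+1}=\Delta$. For $i<h$, these sets lie within distance $2i+1$ of the arrival, and round $i+1$ has already finished.

Hence, over the whole execution, the rounds numbered $i$ newly cover at most $\rho^{i+1}$ elements of each optimal set, and at most $k^*\rho^{i+1}$ elements in all. Each set that they take covers at least $\rho^i$ new elements, so they take at most $\rho k^*$ sets. Summing over $i=0,\dots,h$ proves the claim. ∎

# 4 A lower bound for every radius

**Theorem 2.** *Let $h,\Delta\geqslant1$ be integers. On instances whose sets have size at most $\Delta$, with no restriction on $n$ or $m$, every randomized algorithm of radius $2h+1$ has competitive ratio at least*

$$\frac{\Delta^{1/(h+1)}}{32\,h(h+1)}.$$

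The instance will depend on a random sequence $z$, disclosed gradually by the arrivals. Its elements fall into $h+1$ levels, and someone who knows $z$ can cover each level cheaply. The difficulty is that the sets needed for this are visible and might betray $z$. We arrange that, for every level but the first, the sets needed for *all* values of $z$ can be present together without helping the algorithm. The sets for the first level do depend on $z$, but their visible parts depend only on its past.

We use one external result: Theorem 10 of Jakobsen, Sørensen and Conitzer [10], which they quote from earlier work.

**Lemma 1** ([10]). *For every $\ell$ and $\varepsilon>0$, there are an integer $N$ and random integers $1\leqslant X_1<\dots<X_\ell\leqslant N$ such that any two subsequences of equal length, taken at fixed positions, have distributions within total variation distance $\varepsilon$.*

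By starting with a smaller $\varepsilon$ and perturbing, we may assume that all probabilities are rational.

## 4.1 The instances

Fix an integer $M\geqslant2$, and put

$$Q=2hM,\qquad D=1+h(M+1).$$

Take $N$ and $X$ from Lemma 1 with $\ell=MD$ and $\varepsilon=1/M^2$.

**Histories and dials.** A *history* is a vector $z\in\mathbb Z_Q^N$. Its indices are called *dates*. A *dial* of date $s$ is a function of the form

$$\varphi(z)=z_s+\gamma(z_1,\dots,z_{s-1}),$$

where $\gamma:\mathbb Z_Q^{s-1}\to\mathbb Z_Q$ is an arbitrary *table*. If $z$ is uniform, then $\varphi(z)$ is uniform and independent of $z_1,\dots,z_{s-1}$. A *uniform dial* of date $s$ is one whose table entries are drawn independently and uniformly.

**Cards.** A *card* $c$ is an increasing list of $D$ dates, some of which carry dials. It begins with a date $\mu_0(c)$ and continues with $h$ *stages*. Stage $j$ consists of, in this order:

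- $M-1$ dates, each carrying a dial of that date, called a *guard*;
- a date $d_j(c)$, carrying a dial $\varphi_j^c$ of that date, called the *main dial*;
- a date $\mu_j(c)$.

The dates $\mu_0(c),\dots,\mu_h(c)$ are the *marks* of $c$. We also write $d_0(c)=\mu_0(c)$ and $d_{h+1}(c)=\mu_h(c)$.

Let $\nu$ be the distribution of a card with dates $X_1,\dots,X_D$ and independent uniform dials. The *deck* consists of $R$ separately named cards, with exactly $R\nu(c)$ copies of each possible card $c$. We choose $R$ to make these numbers integers, and to meet finitely many similar divisibility conditions in Lemma 5.

**Bundles.** For $0\leqslant j\leqslant h$, a *$j$-bundle* is a sequence of cards $(c_1,\dots,c_M)$ such that

$$\mu_i(c_1)=\dots=\mu_i(c_M)\quad\text{for every } i\neq j, \tag{1}$$

$$d_{j+1}(c_a)<d_j(c_b)\quad\text{whenever } a<b. \tag{2}$$

**Elements.** The ground set consists of all pairs $(c,v)$, with $c$ in the deck and $v\in\mathbb Z_Q^h$. Given a history $z$, let

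$$x_c(z)=\bigl(c,(\varphi_1^c(z),\dots,\varphi_h^c(z))\bigr).$$

An element $(c,v)$ is *critical for $z$* if it equals $x_c(z)$ and, for each $j$, no guard in stage $j$ of $c$ takes the value $v_j$ at $z$. Thus each card has at most one element critical for a given history.

A set of elements is *safe* if, for **every** history $z'$, it contains at most two elements critical for $z'$.

**Sets.** The instance $I_z$ has four types of sets.

- **(A)** For each card of the deck, the set of all its elements.
- **(B)** For each $0$-bundle from the deck and each $y\in\mathbb Z_Q^M$, the set
$$\{(c_b,v):\ 1\leqslant b\leqslant M,\ v_1\neq y_b,\text{ and } y_a=\varphi_1^{c_a}(z)\text{ for all }a<b\}.$$
- **(C)** For each $j$-bundle from the deck with $1\leqslant j\leqslant h-1$, all nonempty safe sets of elements of its cards.
- **(D)** For each $h$-bundle from the deck and each $y\in\mathbb Z_Q^M$, the set
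$$\{(c_b,v):\ 1\leqslant b\leqslant M,\ v_h=y_b\}.$$

Sets of types (B) and (D) are named by their type, bundle and vector $y$. The others are named by their type and content. No name depends on $z$, and only the sets of type (B) have contents that do. Every set has at most $MQ^h$ elements.

**Arrival order.** Sort the deck by increasing $\mu_h$, breaking ties in a fixed way. The elements $x_c(z)$ arrive first, in this order. All the remaining elements follow.

## 4.2 The on-line cost

**Lemma 2.** *The arrivals up to and including $x_c(z)$, and their views of radius $2h+1$, are determined by $z_1,\dots,z_t$, where $t=\mu_h(c)$.*

**Proof.** Earlier cards have $\mu_h\leqslant t$, so it suffices to consider $c$ itself. Its dials have dates below $t$, so $x_c(z)$ is determined.

Suppose that some set contains elements of two cards $c'$ and $c''$. By (1), these cards differ in at most one mark. For each $1\leqslant i\leqslant h$, they therefore share $\mu_{i-1}$ or $\mu_i$, and in both cases

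$$\mu_{i-1}(c'')<\mu_i(c').$$

This also holds if $c'=c''$. By induction, an element at distance $2i\leqslant2h$ from $x_c(z)$ belongs to a card with $\mu_{h-i}\leqslant t$, and hence with $\mu_0\leqslant t$.

The view is thus contained in the subgraph $G_t$ induced by all the sets and by the elements of cards with $\mu_0\leqslant t$. It remains to see that $z_1,\dots,z_t$ determine $G_t$. Only type (B) needs checking. Whether an element of $c_b$ belongs to such a set depends on $z$ only through the dials $\varphi_1^{c_a}$ with $a<b$. By (2), their dates precede $d_0(c_b)=\mu_0(c_b)\leqslant t$. ∎

**Lemma 3.** *If $z$ is uniform, every deterministic algorithm of radius $2h+1$ takes at least $R/4$ sets on $I_z$ in expectation.*

**Proof.** By postponing its purchases, we may assume that the algorithm takes a set only when the arrival is uncovered, and then takes one set containing it.

A main dial is later than each guard of its stage, so the two agree with probability $1/Q$. The expected number of critical elements is therefore at least

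$$R\left(1-\frac{h(M-1)}{Q}\right)\geqslant\frac R2. \tag{3}$$

All of them must be covered during the first $R$ steps.

Consider the step of a card $c$, and condition on $z_1,\dots,z_{\mu_h(c)}$. By Lemma 2, this determines whether a set is taken and, if so, its name. We claim that such a set newly covers at most two critical elements in conditional expectation.

- A set of type (A) contains at most one critical element.
- A set of type (B) can contain a critical element of $c_b$ only if $b$ is the first index with $y_b\neq\varphi_1^{c_b}(z)$. So it contains at most one.
- A set of type (C) contains at most two, since it is safe.
- For a set of type (D), we have $c=c_a$ for some $a$. By (2), the cards $c_b$ with $b<a$ have already had their steps. For $b>a$, (2) gives $d_h(c_b)>\mu_h(c)$, so $\varphi_h^{c_b}(z)=y_b$ has conditional probability $1/Q$. The expected number is at most $1+M/Q\leqslant2$.

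Summing over the first $R$ steps and comparing with (3) proves the lemma. ∎

## 4.3 The off-line cost

Fix a history $z$. The *level* of $(c,v)$ is the largest $j\in\{0,\dots,h\}$ such that $v_i=\varphi_i^c(z)$ for all $i\leqslant j$. The next lemma is the core of the proof.

**Lemma 4.** *For each $0\leqslant j\leqslant h$, there is a random $j$-bundle, with rational probabilities, each of whose cards has distribution within $\varepsilon$ of $\nu$. For $1\leqslant j\leqslant h-1$, it can be chosen so that its elements of level $j$ always form a safe set.*

**Proof.** *Choice of the dates.* Divide the $D$ dates of a card into four consecutive parts: the *head*, the guard dates of stage $j$, the *middle*, which runs from $d_j$ to $d_{j+1}$ inclusive, and the *tail*. For $j=0$ the first two parts are empty. The only mark in the middle is $\mu_j$.

Along $X_1,X_2,\dots$, lay out one head, then $M-1$ spare dates (none if $j=0$), then $M$ consecutive middles, and then one tail. This uses at most $MD$ positions. Card $c_b$ receives the common head, the $b$-th middle and the common tail. Write $t_b=d_j(c_b)$ for the first date of its middle. If $j\geqslant1$, the guard dates in its stage $j$ are the first $M-b$ spare dates together with $t_1,\dots,t_{b-1}$.

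For example, if $M=3$ and the spare dates are $s_1,s_2$, the three cards receive the guard dates $(s_1,s_2)$, $(s_1,t_1)$ and $(t_1,t_2)$.

Conditions (1) and (2) hold. The dates of each card form a subsequence of $X$ at fixed positions, so their distribution is within $\varepsilon$ of that of $(X_1,\dots,X_D)$. It thus suffices to choose the dials so that, given the dates, those of any single card are independent and uniform. For $j=0$ and $j=h$, draw all dials independently and uniformly.

*Choice of the dials for $1\leqslant j\leqslant h-1$.* For $b=1,\dots,M$, independently draw a uniform dial $\psi_b$ of date $t_b$ and a uniform value $y_b\in\mathbb Z_Q$. Equip $c_b$ as follows.

- For each $a<b$, its guard of date $t_a$ is $\psi_a+y_b$.
- Its main dial $\varphi_j^{c_b}$ is $\psi_b+y_b$, except that the single table entry at $(z_1,\dots,z_{t_b-1})$ is overwritten by $y_b-z_{t_b}$.
- All its other dials are drawn independently and uniformly.

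The overwritten entry is a bijective function of the uniform variable $y_b$. Given $y_b$, all the other table entries of $c_b$ are independent and uniform. Hence the dials of $c_b$ are independent and uniform, as required. Moreover, $\varphi_j^{c_b}(z)=y_b$, so

$$v_j=y_b\quad\text{for every element $(c_b,v)$ of level } j. \tag{4}$$

*Safety.* Suppose that three elements of level $j$ are critical for some history $z'$. They belong to distinct cards $c_a,c_b,c_e$, with $a<b<e$.

The element of $c_a$ has level exactly $j$ and is critical for $z'$. Therefore $\varphi_{j+1}^{c_a}(z')\neq\varphi_{j+1}^{c_a}(z)$. So $z'$ and $z$ differ at some date no later than $d_{j+1}(c_a)$, which precedes $t_b$ by (2).

Consequently, evaluating $\varphi_j^{c_b}$ at $z'$ does not use the overwritten entry, and gives $\psi_b(z')+y_b$. The element of $c_b$ is critical for $z'$, so (4) forces $\psi_b(z')=0$.

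But then the guard $\psi_b+y_e$ of $c_e$ takes the value $y_e$ at $z'$. By (4), the element of $c_e$ is not critical for $z'$, a contradiction. ∎

**Lemma 5.** *For a suitable $R$, every instance $I_z$ has $k^*\leqslant2(h+1)R/M$.*

**Proof.** Lemma 4 provides one distribution for each pair $(j,z)$. There are finitely many of them, and none depends on $R$. Choose $R$ so that each is the empirical distribution of a list of exactly $R/M$ bundles.

Fix $j$ and $z$. The corresponding list uses each possible card $c$ exactly $R\bar\nu(c)$ times, where $\bar\nu$ is the average of the $M$ marginal distributions. Assign distinct copies from the deck to these occurrences for as long as copies remain. The number of unassigned occurrences is

$$R\sum_c\max\{\bar\nu(c)-\nu(c),0\}\leqslant\varepsilon R.$$

Discard the bundles containing them. We obtain at most $R/M$ bundles from the deck, which together miss at most $M\varepsilon R=R/M$ of its cards.

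In each of these bundles, one set covers all the elements of level $j$:

- for $j=0$, the set of type (B) with $y_b=\varphi_1^{c_b}(z)$ for all $b$;
- for $1\leqslant j\leqslant h-1$, a set of type (C), by Lemma 4;
- for $j=h$, the set of type (D) with $y_b=\varphi_h^{c_b}(z)$ for all $b$.

Cover the missed cards by sets of type (A). Each of the $h+1$ levels then costs at most $2R/M$. ∎

**Proof of Theorem 2.** Put $M=\lfloor\Delta^{1/(h+1)}/(2h)\rfloor$. If $M<2$, the claimed bound is below 1 and there is nothing to prove. Otherwise, all sets have size at most $MQ^h\leqslant(2hM)^{h+1}\leqslant\Delta$.

Averaging Lemma 3 over the random choices of the algorithm gives a fixed $z$ on which its expected cost is at least $R/4$. By Lemma 5, its ratio is at least

$$\frac{M}{8(h+1)}\geqslant\frac{\Delta^{1/(h+1)}}{32\,h(h+1)}.\qquad∎$$

**Corollary 1.** *For each fixed $r\geqslant2$, the optimal ratio on instances with sets of size at most $\Delta$ is $\Theta(\Delta^{1/(\lfloor r/2\rfloor+1)})$, for both deterministic and randomized algorithms. For each fixed $\beta>1$, the least radius that allows ratio $(\log\Delta)^\beta$ on all these instances is $\Theta(\log\Delta/\log\log\Delta)$.*

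**Proof.** The first statement combines Theorems 1 and 2. For the second, when $\Delta$ is large, Theorem 1 gives the required ratio with $h+1=\lceil\log\Delta/((\beta-1)\log\log\Delta)\rceil$. Conversely, if radius $2h+1$ suffices and $h\leqslant\log\Delta$, Theorem 2 gives $\Delta^{1/(h+1)}\leqslant64(\log\Delta)^{\beta+2}$. ∎

Repeated contents can be avoided at the price of a constant factor. First remove duplicates among types (A), (C) and (D). Keep type (B) only for the $0$-bundles selected in Lemma 5, which can be chosen independently of $z$. Give each card of such a bundle $Q$ new elements, indexed by $\mathbb Z_Q$, and add the new element $y_b$ of each $c_b$ to the set named by $y$. Finally, add one set per bundle containing all its new elements. The size bound and Lemmas 2 and 3 still hold, and the bound of Lemma 5 grows by at most $R/M$.

# 5 Ratios in terms of the number of elements

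The instances of Section 4 are extremely large compared with $\Delta$. We now measure the ratio by $n$, as in Theorem 1 of [4].

## 5.1 Radius three

**Theorem 3.** *For radius 3, a deterministic algorithm that knows $n$ achieves ratio $3n^{1/3}$. Every randomized algorithm of radius 3 has ratio at least $\lfloor n^{1/3}\rfloor/6$ on instances with $n$ elements.*

**Proof.** Put $\rho=n^{1/3}$. When an uncovered element $\sigma$ arrives, let $B$ consist of the uncovered elements within distance 2 of it. The view shows all the sets containing each element of $B$. If at most $\rho$ sets suffice to cover $B$, take such a cover. Otherwise, make one step of `LGREEDY`.

A step of the first kind finishes covering an optimal set containing $\sigma$. These steps therefore cost at most $\rho k^*$ in total.

If a greedy step ever occurs, then $k^*>\rho$. At most $n/\rho=\rho^2<\rho k^*$ greedy steps cover $\rho$ or more new elements. In any other greedy step, an optimal set containing $\sigma$ has fewer than $\rho$ uncovered elements and loses at least one. There are at most $\rho k^*$ such steps. This proves the upper bound.

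For the lower bound, let $M=\lfloor n^{1/3}\rfloor$ and $[M]=\{1,\dots,M\}$, and draw a uniform matrix $z\in[M]^{M\times M}$. The elements are the triples $(a,b,v)\in[M]^3$, together with $n-M^3$ further elements that form one separate set. For all $a,b\in[M]$ and $y\in[M]^M$, include the sets

$$U_{a,y}=\{(a,i,y_i):i\in[M]\},$$

$$V_{b,y}=\{(i,b,v):\ v\neq y_i,\text{ and } y_{i'}=z_{i'b}\text{ for all } i'<i\}.$$

Call the $M^2$ elements $(a,b,z_{ab})$ critical. They arrive first, in lexicographic order of $(a,b)$. Taking each $U_{a,y}$ with $y$ equal to row $a$ of $z$, and each $V_{b,y}$ with $y$ equal to column $b$, shows that $k^*\leqslant2M+1\leqslant3M$.

A set $V_{b,y}$ contains $(a,b,z_{ab})$ only if $a$ is the first index at which $y$ differs from column $b$. In that case it contains no other critical element and no element of a later row. Hence all the elements within distance 2 of $(a,b,z_{ab})$ lie in rows at most $a$, and their memberships depend only on the rows of $z$ before $a$. The views therefore reveal nothing about the entries of $z$ after the current one.

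As in Lemma 3, assume that a set is taken only to cover the current arrival. A set $V_{b,y}$ then covers one critical element, and a set $U_{a,y}$ newly covers at most $1+(M-1)/M<2$ in conditional expectation. The expected cost is thus at least $M^2/2$, and the ratio is at least $M/6$. ∎

## 5.2 Radius four

The exponents $1/2$ and $1/3$ suggest that radius 4 should give $n^{1/4}$. In fact, the polynomial dependence on $n$ stops here. The proof groups elements into dyadic batches, in the manner of Bentley and Saxe [5].

**Theorem 4.** *There is a randomized algorithm of radius 4, knowing $n$ and with unrestricted running time, whose competitive ratio is $O(\log^2n)$.*

**Proof.** At radius 4, every visible set is visible with its entire content. We may thus identify sets with their contents and, numbering elements as they are first seen, take $C=\{1,\dots,n\}$. There are then finitely many inputs and deterministic algorithms. By the minimax theorem, it suffices to find, for each distribution of inputs, a deterministic algorithm of expected cost $O(\log^2n)\,\mathbb E[k^*]$.

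Let $\tau(x)$ be the first step at which an element within distance 2 of $x$ arrives. From that step on, all the sets containing $x$ are known. For $1\leqslant t\leqslant n$, let $\lambda(t)$ be the largest power of 2 dividing $t$, and put

$$B_t=\{x:\ t-\lambda(t)<\tau(x)\leqslant t\},\qquad J_t=[t,\,t+\lambda(t)).$$

For $S\subseteq C$, let $p_t(S)$ be the probability, given the first $t$ arrivals and views, that an element of $S\cap B_t$ arrives during $J_t$.

At step $t$, the algorithm computes a cover $\mathcal P_t$ of $B_t$ minimizing $\sum_{S\in\mathcal P_t}p_t(S)$, without yet taking its sets. To serve an element $x$ arriving at step $s$, it selects $t\in[\tau(x),s]$ with $\lambda(t)$ largest. Both $t-\lambda(t)$ and $t+\lambda(t)$ are multiples of $2\lambda(t)$, so they lie outside this interval. Hence $x\in B_t$ and $s\in J_t$. The algorithm takes a set of $\mathcal P_t$ containing $x$. If $\mathcal S^*$ is an optimal cover, the expected cost is at most

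$$\mathbb E\sum_t\sum_{S\in\mathcal P_t}p_t(S)\ \leqslant\ \mathbb E\sum_{S\in\mathcal S^*}\sum_t p_t(S). \tag{5}$$

For an element $u$, let $q_t(u)$ be the probability that $\tau(u)\in J_t$, under the same conditioning. For a power of two $\lambda\leqslant n$, put $H_{u,\lambda}=\sum_{t:\lambda(t)=\lambda}q_t(u)$.

The intervals $J_t$ in this sum are disjoint. So, at any step, the current and later terms have total conditional expectation at most 1. Apply Markov's inequality at the first step at which the partial sum exceeds $2i$. This gives $\Pr[H_{u,\lambda}>2i+2]\leqslant\frac12\Pr[H_{u,\lambda}>2i]$, and hence $\Pr[H_{u,\lambda}>2i]\leqslant2^{-i}$. By a union bound, with probability at least $1-n^{-2}$,

$$H_{u,\lambda}\leqslant2\lceil4\log_2n\rceil\quad\text{for all } u\text{ and }\lambda. \tag{6}$$

Now fix $S\in\mathcal S^*$, choose $u\in S$ with $\tau(u)$ largest, and consider the steps $t$ with $\lambda(t)=\lambda$.

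- If $\tau(u)\leqslant t-\lambda$, then $S\cap B_t=\emptyset$ and $p_t(S)=0$.
- At most one such $t$ has $t-\lambda<\tau(u)\leqslant t$. It contributes at most 1.
- If $\tau(u)>t$ and $S\cap B_t\neq\emptyset$, then both the set $S$ and the inequality $\tau(u)>t$ are known at step $t$. An arrival from $S$ during $J_t$ forces $\tau(u)\in J_t$, so $p_t(S)\leqslant q_t(u)$.

Thus $\sum_tp_t(S)\leqslant\sum_\lambda(1+H_{u,\lambda})$, which is $O(\log^2n)$ when (6) holds. When (6) fails, the double sum on the right of (5) is still at most $n^2$, so this case adds at most 1 to the expectation. ∎

In particular, for fixed $h\geqslant2$, any construction proving Theorem 2 must have $n\geqslant2^{\Delta^{\Omega(1)}}$.

# 6 Conclusions

The bound $\sqrt{2\Delta}$ of [4] is the first term of a hierarchy. Up to a constant factor, `LGREEDY` is optimal in terms of $\Delta$ even among randomized algorithms of radius 3. For each fixed $h$, the radii $2h$ and $2h+1$ both give the exponent $1/(h+1)$. In terms of $n$, radius 3 improves $\sqrt n$ to order exactly $n^{1/3}$, and radius 4 with randomization removes the polynomial dependence.

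Two quantitative questions remain. The bounds of Theorems 1 and 2 differ by a factor $O(h^3)$, which matters when $h$ grows with $\Delta$. Also, Lemma 1 makes the size of our instances a tower of exponentials, whereas Theorem 4 only forces it to be exponential in a power of $\Delta$. We do not know how small the hard instances can be.
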